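\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\corr}{corr}

\title{A Single Sign Flip Proves Identifiability\\ of Zero-Inflated Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zero-inflated Gaussian (ZIG) distributions describe sparse random vectors through two families of correlated Gaussian latents: masks that switch coordinates on, and values that fill them. Faust, Nitzsche and Becker showed that observed means, variances and correlations determine all parameters of this model, provided each value is uncorrelated with its own mask (the ICIN assumption). Their proof treats three types of correlation separately, with an integral formula for each, and takes the strict monotonicity of Gaussian quadrant probabilities as known. We give a self-contained proof in which all three cases follow from one observation: a certain independent Gaussian variable can change sign without changing its law. The proof evaluates no integral, differentiates nothing, and applies unchanged to singular correlation matrices. We also reprove their converse, that the same statistics no longer suffice without ICIN. This converse does not extend to the full observed distribution, which we show determines the parameters with or without ICIN.
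\end{abstract}

\section{Introduction}
\label{sec:intro}

Many statistical models explain their observations as a distorted view of a hidden Gaussian vector. Such models are attractive because they are easy to sample and encode all dependence in one correlation matrix. Fitting them, however, presupposes that the distortion loses no information about this matrix. The question is particularly pressing for estimation-of-distribution algorithms (EDAs), which fit their sampling law anew in each generation.

This work concerns the zero-inflated Gaussian (ZIG) law that \citet{faust2026} proposed for sparse EDAs. Their main theoretical result states that itemwise conditional independence (ICIN) is sufficient and necessary for identifying the model; in both directions, their proof works with the first two moments of the observed values and indicators. Most of the effort goes into three monotonicity theorems, each obtained by writing an observed correlation as an integral and inspecting the result. Yet identifiability only requires knowing that the observed correlation \emph{moves} when its latent counterpart does. We establish this directly, by comparing two models on one probability space.

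\paragraph{Contributions.}
Two centered Gaussian vectors that differ in a single correlation can be coupled so that one has a coordinate $S_0+D$, the other has $S_0-D$ in its place, and all remaining coordinates coincide. We exploit the symmetry $D\mapsto-D$ and obtain the following:
\begin{itemize}[itemsep=0.2em]
\item We derive all three monotonicity theorems of \citet{faust2026} by substitution into one lemma. The lemma is proved in full from basic facts: uncorrelated jointly Gaussian variables are independent, and a nondegenerate centered Gaussian is symmetric and unbounded (Appendix~\ref{appendix:attenuation}).
\item We deduce their identifiability theorem, using the same observables for each latent correlation, under a slightly weaker nondegeneracy condition (Theorem~\ref{thm:main}, with proof in Appendix~\ref{appendix:identifiability}).
\item We settle the scope of the necessity claim. It holds for the moment statistics, as they prove, but it is false for the observed distribution, for which they also assert it (Theorem~\ref{thm:law}).
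\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:background} discusses the existing proof and the origins of our tools. Section~\ref{sec:model} fixes the model and its observables, Section~\ref{sec:identifiability} states the results, Section~\ref{sec:estimation} records explicit inversion formulas, and Section~\ref{sec:conclusion} closes the paper. The complete proof of the main theorem consists of Appendices~\ref{appendix:attenuation}, \ref{appendix:necessary} and~\ref{appendix:sufficient}. It relies on no result of the cited works.

\section{Background and Related Work}
\label{sec:background}

\subsection{Inverting observed correlations}

A common route to a latent correlation is to compute the \emph{bridge function} that maps it to an observable statistic, and then to prove this function invertible. \citet{fan2017} take this route for binary and continuous data, and \citet{yoon2020} for data with zeros caused by truncation. Both use one latent per observed coordinate.

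\citet{faust2026} follow the same route with two latents per coordinate; theirs is the only earlier proof for the ZIG model that we know of. For two masks, they invoke without proof the strict monotonicity of quadrant probabilities, which is usually derived from the differential identity of \citet{plackett1954}. For a value and a mask, they compute a trivariate conditional mean and determine the sign of the resulting double integral through a truncated normal mean. For two values, they condition a four-dimensional Gaussian, apply the law of total covariance, and arrive at a further double integral with a quadratic integrand. We keep their order of identification (mask--mask, value--mask, value--value) and replace all three arguments, including the quoted one.

\subsection{Gaussian comparison inequalities}

The monotonicity of Gaussian expectations in a covariance is a classical subject \citep{plackett1954,price1958,slepian1962,joagdev1983}, and the non-strict form of our Lemma~\ref{lem:flip} is an instance of the supermodular ordering of Gaussian vectors \citep{muller2000}. The standard proofs differentiate along a path of covariance matrices. Step functions and singular matrices then call for generalized derivatives or approximation, and strictness, which is the whole point for identifiability, is not automatically preserved in the limit. Geometric and elementary proofs of Slepian's inequality are also known \citep{chartres1963,joe1990}.

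Our sign flip is a reflection of Gaussian space. Pairing points with their mirror images is the idea behind two-point symmetrization \citep{baernstein1976}, and the resulting product of two increments is familiar from the proof of Chebyshev's inequality for similarly ordered functions. We claim neither these devices nor the comparison inequality as new. Our contribution is to combine them into one short argument that covers the whole ZIG model.

\subsection{Selection and missing-data models}

The name ICIN comes from the missing-data work of \citet{sadinle2017}. Without it, the active values of a ZIG coordinate follow an extended skew-normal law \citep{azzalini2014}. \citet[Theorem~1(c)]{miao2016} prove that a normal outcome observed through a probit selection mechanism has identifiable parameters. This is the one-dimensional, nonsingular case of our Theorem~\ref{thm:law}.

\section{The Zero-Inflated Gaussian Model}
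\label{sec:model}

Let $(V_1,\dots,V_d,M_1,\dots,M_d)\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is a possibly singular correlation matrix with blocks $\Sigma_{VV}$, $\Sigma_{VM}$ and $\Sigma_{MM}$. Given $\mu_i,\tau_i\in\mathbb R$ and $\sigma_i>0$, we observe
\[
X_i=(\mu_i+\sigma_iV_i)\,I_i,\qquad I_i=\one\{M_i\ge\tau_i\}.
\]
Since $V_i$ has no atoms, $I_i=\one\{X_i\ne0\}$ almost surely, so the indicators are observable as well. The \emph{activation probability} $p_i=\E[I_i]=1-\Phi(\tau_i)\in(0,1)$ determines $\tau_i$, where $\Phi$ is the standard normal distribution function.

Let $m_i$ and $s_i>0$ be the mean and standard deviation of $X_i$ given $I_i=1$, and put $\tilde X_i=I_i(X_i-m_i)/s_i$. This variable has mean $0$ and variance $p_i$. Let $P$ be the population correlation matrix of $(\tilde X_1,\dots,\tilde X_d,I_1,\dots,I_d)$, partitioned like $\Sigma$. We call $(p,m,s,P)$ the \emph{moment summary}. Its sample version is the input to the estimators of \citet{faust2026}.

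For a fixed pair $i\ne j$ we abbreviate
\[
\gamma_i=\corr(V_i,M_i),\quad
\rho_M=\corr(M_i,M_j),\quad
\rho_{ij}=\corr(V_i,M_j),\quad
\rho_V=\corr(V_i,V_j),
\]
and we introduce one moment for each block:
\[
q_{ij}=\E[I_iI_j],\qquad
u_{ij}=\E[V_iI_iI_j],\qquad
v_{ij}=\E[V_iV_jI_iI_j].
\]

\section{Identifiability and the ICIN Assumption}
\label{sec:identifiability}

The ICIN assumption requires $\gamma_i=0$ for every $i$. It makes $V_i$ independent of $I_i$, so that $m_i=\mu_i$, $s_i=\sigma_i$ and $\tilde X_i=V_iI_i$. Consequently, for $i\neq j$,
\begin{equation}
\label{eq:P}
\begin{gathered}
P_{MM}(i,j)=\frac{q_{ij}-p_ip_j}{\sqrt{p_i(1-p_i)\,p_j(1-p_j)}},\\[0.3em]
P_{VM}(i,j)=\frac{u_{ij}}{\sqrt{p_i\,p_j(1-p_j)}},\qquad
P_{VV}(i,j)=\frac{v_{ij}}{\sqrt{p_ip_j}}.
\end{gathered}
\end{equation}

We call a model \emph{co-active} if $q_{ij}>0$ for all $i\ne j$. This holds whenever all mask correlations lie in $(-1,1)$, as the formulas of \citet{faust2026} require, because each pair of masks then has full support in the plane. The condition cannot be dropped. If $d=2$, $M_2=-M_1$, $\tau_1=\tau_2=0$, and the values are independent of the masks, then the two values are almost surely not observed together, and $\rho_V$ has no effect on the law of $X$.

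\begin{theorem}[after \citealp{faust2026}]
\label{thm:main}
Among co-active ZIG models, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0.2em]
\item \textbf{Necessity.} Without ICIN, the moment summary does not determine the parameters. For any $p\in(0,1)^d$, $m\in\mathbb R^d$ and $s\in(0,\infty)^d$, every $\gamma\in[-1,1]^d$ occurs in a model with summary $(p,m,s,\mathrm{Id})$.
\item \textbf{Sufficiency.} Under ICIN, the moment summary determines $(\mu,\sigma,\tau,\Sigma)$. More precisely, $(p_i,m_i,s_i)$ determines $(\mu_i,\sigma_i,\tau_i)$, and for $i\ne j$, given $p_i$ and $p_j$,
\[
\begin{aligned}
P_{MM}(i,j)\quad&\text{determines}\quad\Sigma_{MM}(i,j),\\
\bigl(P_{MM}(i,j),P_{VM}(i,j)\bigr)\quad&\text{determines}\quad\Sigma_{VM}(i,j),\\
\bigl(P_{MM}(i,j),P_{VM}(i,j),P_{VM}(j,i),P_{VV}(i,j)\bigr)\quad&\text{determines}\quad\Sigma_{VV}(i,j).
\end{aligned}
\]
\end{enumerate}
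\end{theorem}

The necessity proof of \citet[Appendix~B.1]{faust2026} matches the activation probability, mean and variance of one coordinate, and is covered by the case $d=1$ of part~(i). They go on to conclude that different values of $\gamma_i$ can produce the same observed \emph{distribution}, so that ICIN would not restrict the model class. That stronger statement is false, because $\gamma_i$ also affects the shape of the active values.

\begin{theorem}
\label{thm:law}
Among all co-active ZIG models, with or without ICIN, the law of $X$ determines $(\mu,\sigma,\tau,\Sigma)$. Moreover, the law of $X_i$ given $X_i\ne0$ is Gaussian if and only if $\gamma_i=0$.
\end{theorem}

Both theorems are proved in Appendix~\ref{appendix:identifiability}. They rest on the fact that $q_{ij}$, $u_{ij}$ and $v_{ij}$ share one form: a monotone function of one latent, times a monotone function of a second, averaged over an event that involves neither. Appendix~\ref{appendix:attenuation} shows that each of them strictly increases with the correlation of those two latents.

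\section{Estimation of Model Parameters}
\label{sec:estimation}

The proofs need no formulas for the three moments, but an estimator does. We therefore record closed forms for the value--mask and value--value relations of \citet{faust2026}, using the generating-function method of \citet{tallis1961}. Nothing else in this paper depends on this section.

Assume ICIN and $|\rho_M|<1$. Reweighting the latent law proportionally to $e^{xV_i+yV_j}$ preserves its covariance and shifts each latent by its covariance with $xV_i+yV_j$, as a comparison of moment generating functions shows. Hence
\[
\E\bigl[e^{xV_i+yV_j}I_iI_j\bigr]
=e^{(x^2+y^2)/2+\rho_Vxy}\,
\Pr\bigl(M_i\ge\tau_i-y\rho_{ji},\ M_j\ge\tau_j-x\rho_{ij}\bigr).
\]
Applying $\partial_x$ and $\partial_x\partial_y$ at the origin gives
\[
u_{ij}=\rho_{ij}\,\varphi(\tau_j)\,\Phi\!\left(\frac{\rho_M\tau_j-\tau_i}{\sqrt{1-\rho_M^2}}\right),
\qquad
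v_{ij}=\rho_V\,q_{ij}+\rho_{ij}\rho_{ji}\,\varphi_2(\tau_i,\tau_j;\rho_M),
\]
where $\varphi$ and $\varphi_2$ are the densities of $M_j$ and $(M_i,M_j)$. Once $\rho_M$ has been found from $q_{ij}$ by bisection, each remaining correlation solves a scalar linear equation.

\section{Conclusion}
\label{sec:conclusion}

The identifiability of the ZIG model had rested on three separate analyses of Gaussian integrals. All three reduce to one sign flip, which writes the change in an observed moment as the expectation of a nonnegative quantity. Since that argument never uses ICIN, it also isolates the role of the assumption: ICIN fixes the within-coordinate correlations, which the moment summary cannot determine but higher moments can.

\paragraph{Limitations.}
Our results concern population quantities. They provide no finite-sample error bounds and do not address the empirical performance of the resulting EDA. As in \citet{faust2026}, coordinates that are always active or never active are excluded.

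\paragraph{Future work.}
The formulas of Section~\ref{sec:estimation} could be compared with learned inverse mappings on small elite sets. Theorem~\ref{thm:law} also suggests fitting the $\gamma_i$, which would give an EDA access to skewed active values.

\appendix

\section{Monotonicity of Observed Correlations}
\label{appendix:attenuation}

This appendix proves the comparison lemma and applies it to the three block types. We write $h_\tau(x)=\one\{x\ge\tau\}$ for the step function at $\tau\in\mathbb R$ and $\mathrm{id}$ for the identity on $\mathbb R$. Gaussian vectors may be singular throughout.

\subsection{The sign flip}

In the following, $S,T,S',T'$ are scalars and $W,W'$ are vectors. The vectors may be absent, in which case the event $\{W\in B\}$ is read as the sure event.

\begin{lemma}
\label{lem:flip}
Let $(S,T,W)$ and $(S',T',W')$ be centered Gaussian vectors whose variances and covariances all agree, except that
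\[
\delta=\Cov(S,T)-\Cov(S',T')>0.
\]
Let each of $f$ and $g$ be either $\mathrm{id}$ or some $h_\tau$, and let $B$ be a Borel set with $\Pr(W\in B)>0$. Then
\[
\Delta=\E\bigl[f(S)\,g(T)\,\one_B(W)\bigr]-\E\bigl[f(S')\,g(T')\,\one_B(W')\bigr]>0.
\]
If $f=g=\mathrm{id}$, then $\Delta=\delta\Pr(W\in B)$.
\end{lemma}

\begin{proof}
By orthogonal projection, $S'$ is a linear function of $(T',W')$ plus independent Gaussian noise. Since $(T,W)$ has the same law as $(T',W')$, we can apply this function to $(T,W)$ instead and add a fresh copy of the noise. We may thus assume that $(T',W')=(T,W)$ and that all variables are jointly Gaussian.

Write $S=S_0+D$ and $S'=S_0-D$. The hypotheses give
\[
\Cov(D,S_0)=\tfrac14(\Var S-\Var S')=0,\qquad
\Cov(D,W)=0,\qquad
\Cov(D,T)=\delta/2.
\]
In particular $\Var D>0$, and $T=T_0+\lambda D$ with $\lambda=\delta/(2\Var D)>0$ and $\Cov(D,T_0)=0$. Hence $D$ is independent of $(S_0,T_0,W)$, and
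\[
\Delta=\E\Bigl[\bigl(f(S_0+D)-f(S_0-D)\bigr)\,g(T_0+\lambda D)\,\one_B(W)\Bigr]
\]
remains valid with $-D$ in place of $D$. Adding the two versions yields
\begin{equation}
\label{eq:flip}
\boxed{\;2\Delta=\E\Bigl[\bigl(f(S_0+D)-f(S_0-D)\bigr)\bigl(g(T_0+\lambda D)-g(T_0-\lambda D)\bigr)\,\one_B(W)\Bigr].\;}
\end{equation}
Each increment is zero or has the sign of $D$, so the integrand is nonnegative. For any fixed $(S_0,T_0,W)$ with $W\in B$, it is positive for all sufficiently large $D$. Since $D$ is independent of these variables and unbounded above, $\Delta>0$. For $f=g=\mathrm{id}$, equation~\eqref{eq:flip} reads $2\Delta=4\lambda\Var(D)\Pr(W\in B)=2\delta\Pr(W\in B)$.
\end{proof}

\subsection{Mask--mask, value--mask and value--value correlations}

\begin{theorem}
\label{thm:mono}
Fix $i\ne j$ and $\tau_i,\tau_j,\gamma_i,\gamma_j$. Over all values that form a valid correlation matrix:
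\begin{enumerate}[label=(\alph*),itemsep=0.2em]
\item $q_{ij}$ is a strictly increasing function of $\rho_M$;
\item for fixed $\rho_M$, $u_{ij}$ is a strictly increasing function of $\rho_{ij}$;
\item for fixed $\rho_M,\rho_{ij},\rho_{ji}$ with $q_{ij}>0$, $v_{ij}$ is an affine function of $\rho_V$ with positive slope $q_{ij}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each moment equals $\E[f(S)g(T)\one_B(W)]$ with the following choices.
\begin{center}
\begin{tabular}{cccccc}
\toprule
\textbf{Moment} & $(S,T)$ & $(f,g)$ & $W$ & $\one_B(W)$ & $\Pr(W\in B)$\\
\midrule
$q_{ij}$ & $(M_i,M_j)$ & $(h_{\tau_i},h_{\tau_j})$ & absent & $1$ & $1$\\
$u_{ij}$ & $(V_i,M_j)$ & $(\mathrm{id},h_{\tau_j})$ & $M_i$ & $I_i$ & $p_i$\\
$v_{ij}$ & $(V_i,V_j)$ & $(\mathrm{id},\mathrm{id})$ & $(M_i,M_j)$ & $I_iI_j$ & $q_{ij}$\\
\bottomrule
\end{tabular}
\end{center}
In each row, all variances and covariances of $(S,T,W)$ other than $\Cov(S,T)$ are held fixed, so Lemma~\ref{lem:flip} applies.
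\end{proof}

For $\gamma_i=\gamma_j=0$, equation~\eqref{eq:P} turns (a)--(c) into Theorems~A.1--A.3 of \citet{faust2026}.

\section{Identifiability with and without ICIN}
\label{appendix:identifiability}

This appendix proves the two parts of Theorem~\ref{thm:main}, followed by Theorem~\ref{thm:law}.

\subsection{ICIN is necessary for the moment summary}
\label{appendix:necessary}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take independent pairs $(V_i,M_i)$ with correlations $\gamma_i$, and set $\tau_i=\Phi^{-1}(1-p_i)$. Given $I_i=1$, the variable $V_i$ is square integrable and has no atoms, so it has a mean $a_i$ and a standard deviation $b_i>0$. The choices $\sigma_i=s_i/b_i$ and $\mu_i=m_i-\sigma_ia_i$ then produce the prescribed $m_i$ and $s_i$. Distinct coordinates are independent and $\Cov(\tilde X_i,I_i)=\E[\tilde X_i]=0$, so $P=\mathrm{Id}$ and $q_{ij}=p_ip_j>0$.
\end{proof}

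\subsection{ICIN is sufficient}
\label{appendix:sufficient}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Under ICIN we have $\mu_i=m_i$, $\sigma_i=s_i$ and $\tau_i=\Phi^{-1}(1-p_i)$. Given $p_i$ and $p_j$, equation~\eqref{eq:P} converts each listed entry of $P$ into the corresponding moment. By Theorem~\ref{thm:mono} with $\gamma_i=\gamma_j=0$, the moment $q_{ij}$ determines $\rho_M$. With $\rho_M$ known, $u_{ij}$ determines $\rho_{ij}$ and $u_{ji}$ determines $\rho_{ji}$. With these three known, $v_{ij}$ determines $\rho_V$.
\end{proof}

\subsection{ICIN is not necessary for the full distribution}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The law of $X$ determines $\tau_i$, and therefore the law of a variable $H$ distributed as $M_i$ given $M_i\ge\tau_i$. Since $V_i-\gamma_iM_i$ is independent of $M_i$, the law of $X_i$ given $I_i=1$ is that of
\[
\mu_i+\alpha H+N,\qquad\alpha=\sigma_i\gamma_i,
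\]
where $N\sim\mathcal N(0,\sigma_i^2-\alpha^2)$ is independent of $H$.

Some cumulant $\kappa_k(H)$ of odd order $k\ge3$ is nonzero. Indeed, $H$ has a finite moment generating function, so $\log\E[e^{t(H-\E H)}]$ is analytic near $t=0$. If all these cumulants vanished, this function would be even near $0$, and $H-\E H$ would have a symmetric law. That is impossible, as $H$ is bounded below but not above.

Choose such a $k$, depending only on $\tau_i$. Cumulants add over independent summands, and those of a Gaussian vanish beyond order two. The $k$-th cumulant of $X_i$ given $I_i=1$ is thus $\alpha^k\kappa_k(H)$, which determines $\alpha$ because $k$ is odd. It also shows that this conditional law is not Gaussian when $\gamma_i\neq0$; for $\gamma_i=0$ it is $\mathcal N(\mu_i,\sigma_i^2)$. The identities
\[
m_i=\mu_i+\alpha\,\E H,\qquad s_i^2=\sigma_i^2+\alpha^2(\Var H-1)
\]
now give $\mu_i$, $\sigma_i$ and $\gamma_i=\alpha/\sigma_i$.

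With the marginal parameters known, $V_iI_i=I_i(X_i-\mu_i)/\sigma_i$ is a known function of $X_i$, so the law of $X$ determines all $q_{ij}$, $u_{ij}$ and $v_{ij}$. Theorem~\ref{thm:mono} holds for arbitrary fixed $\gamma_i,\gamma_j$, and it recovers the remaining entries of $\Sigma$ in the same order as in Appendix~\ref{appendix:sufficient}.
\end{proof}

\end{document}
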